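# On Learning the Halting Problem from Noisy Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Lathrop showed that the Halting Problem is learnable from correctly labelled examples. We determine how much label noise this result survives, and what it costs to exceed that amount. Let each label be wrong, independently, with an instance-dependent probability of at most $\eta<1/2$, and let the distribution be supported on at most $N$ instances. Fix the error $\epsilon$ and the failure probability $\delta$ below $1/2$, and count non-termination as failure. A computable learner can manage with a number of examples independent of $N$ if and only if $\epsilon>\eta/(1-\eta)$. For $\epsilon<\eta/(1-\eta)$ the optimal number of examples is $\Theta(N/\log N)$. If the learner is told the distribution, the optimal number in that range is $\Theta(N^{1-1/k})$, where $k$ is the least integer with $\epsilon>2/(1+T_k(2/\eta-3))$ and $T_k$ is the Chebyshev polynomial. The lower bounds are unconditional and allow arbitrary programs as hypotheses. They hold on instances of length $\log_2N+O(1)$, chosen for the learner, *none of which halts*. The upper bounds use Lathrop's own hypotheses.

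## 1 INTRODUCTION

Can we still learn the uncomputable if the teacher makes mistakes? Lathrop (Lathrop 1996) learns the Halting Problem by choosing a cutoff $K$ and predicting that a program halts exactly when it halts within $K$ steps. His learner runs in expected time polynomial in $1/\epsilon$, $1/\delta$, and the length and run-time of typical halting programs. It relies on the promise that its positive examples really halt. We weaken that promise and find the optimal number of examples.

Let $\eta$ bound the noise rate, let $N$ bound the size of the support, and define

$$\epsilon_k=\frac{2}{1+T_k(2/\eta-3)},\qquad\text{so that}\qquad \epsilon_0=1,\quad \epsilon_1=\frac{\eta}{1-\eta},\quad \epsilon_2=\frac{\eta^2}{(2-3\eta)^2}.$$

These numbers decrease strictly to zero. For fixed $\epsilon,\delta,\eta\in(0,1/2)$, with non-termination counted as failure, we prove the following bounds.

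| Distribution | Permitted error | Examples |
|---|---|---|
| known or unknown | $\epsilon>\epsilon_1$ | $O(1)$ |
| known | $\epsilon_k<\epsilon\le\epsilon_{k-1}$, $k\ge2$ | $\Theta(N^{1-1/k})$ |
| unknown | $\epsilon<\epsilon_1$ | $\Theta(N/\log N)$ |

For example, if $\eta=1/4$ and the distribution is known, the exponent of $N$ jumps from $0$ to $1/2$ at $\epsilon=1/3$, to $2/3$ at $\epsilon=1/25$, and to $3/4$ at $\epsilon=1/243$. In the last row, when $\epsilon\le\frac12\min(\frac12,\epsilon_1)$ and $N$ is large, the answer is

$$\frac{\eta}{1-2\eta}\cdot\frac{N}{\epsilon\log N}$$

up to absolute constant factors.

The hard instances have length $\log_2N+O(1)$. *Once $\eta\ge\epsilon/(1+\epsilon)$, therefore, Lathrop's polynomial bound must give way to a number of examples exponential in the instance length, however much computation is allowed.*

### 1.1 ORGANIZATION

Section 2 collects standard facts and proves three lemmas that connect learning the Halting Problem to statistical testing. Section 3 gives an algorithm and a matching lower bound when the distribution is known. Section 4 does the same when it is unknown. Section 5 discusses limitations, and shows that a learner that must always output a total predicate needs $\Omega(N)$ examples.

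### 1.2 BACKGROUND

An *instance* is a pair $x=\langle\mathcal M,\mathcal I\rangle$ of a Turing machine and an input. For fixed $\mathcal M$ it has length $|\mathcal I|+O(1)$. Put $H(x)=1$ if $\mathcal M$ halts on $\mathcal I$, and $H(x)=0$ otherwise. Fix rationals $\epsilon,\delta,\eta\in(0,1/2)$, and write $\beta=1-2\eta$ and $N=2^n$.

A *source* is a triple $(D,f,\theta)$. Here $D$ is a distribution on at most $N$ instances, $f$ is a labelling of those instances by $0$ and $1$, and

$$\theta(x)\in[0,\eta]\ \text{ if } f(x)=0,\qquad \theta(x)\in[1-\eta,1]\ \text{ if } f(x)=1 .$$

An *example* is an instance $x$ drawn from $D$, with a freshly drawn label that equals $1$ with probability $\theta(x)$. This is bounded, or Massart, noise (Sloan 1988; Massart and Nédélec 2006). The *error* of a predicate $h$ is $D(h\ne f)$. The source is *genuine* if $f$ agrees with $H$.

A *learner* is a probabilistic Turing machine that receives $n$, draws examples, and may halt and output a program. In the *known-distribution* setting, $D$ has rational values and the learner also receives a table of them.

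A learner is *correct* if, on every genuine source, with probability at least $1-\delta$ it outputs a total predicate of error at most $\epsilon$. It *needs at most $m$ examples* on a source if, with probability at least $1-\delta$, it outputs a total predicate after at most $m$ draws. Otherwise it *needs more than $m$*. No limit is placed on its running time.

### 1.3 INTUITION

The cutoff predicates form a chain, so their VC dimension is one. The cutoff that best fits a sample of size independent of $N$ is therefore accurate (Massart and Nédélec 2006). Why should learning be hard?

The learner cannot tell when it has found that cutoff. After any amount of simulation, some programs labelled $1$ are still running. They may be mislabelled, or they may be slow. Further simulation never rules out the second possibility, so the learner must rule it out statistically before it stops. The recursion theorem makes this precise.

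If no program is seen twice, the sample reveals only the mean of $\theta$. A population in which a fraction $\eta/(1-\eta)$ has $\theta=1-\eta$ and the rest has $\theta=0$ has mean $\eta$. So does a population of non-halting programs with noise rate $\eta$. This explains the first threshold.

Programs seen $k$ times reveal the $k$th moment of $\theta$. Under a uniform distribution such programs first appear after about $N^{1-1/k}$ examples, and $\epsilon_k$ is the largest halting fraction that can hide from $k$ moments. If the distribution is unknown, a few heavier programs can forge about $\log N$ moments at once.

### 1.4 RELATED WORK

Calude and Dumitrescu (Calude and Dumitrescu 2020) also choose a cutoff from sampled run-times of halting programs. Diagonalization against learners appears in (Soloveichik 2008) and in computable PAC learning (Agarwal et al. 2020; Sterkenburg 2022; Delle Rose et al. 2023; Kattermann and Krapp 2025). That literature shows that a class of VC dimension one can lack a computable agnostic learner, and it characterizes the classes that have one. Its agnostic learners halt on every sample. The rates above arise because our learners may decline to stop. We know of no earlier matching bounds for learning the Halting Problem under bounded noise.

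The value $\eta=\epsilon/(1+\epsilon)$ is also the limit for malicious noise (Kearns and Li 1993), which is a much stronger form of corruption. Hardness results for bounded noise, such as (Diakonikolas and Kane 2022), concern efficient or restricted algorithms. Ours cover all algorithms.

Our statistical tools come from estimating properties of distributions. These tools are Poisson sampling, priors with matching moments, and polynomial estimators (Raskhodnikova et al. 2009; Valiant and Valiant 2011; Wu and Yang 2019). The use of a rapidly convergent power series in Section 4 follows an idea of (Orlitsky et al. 2016). For support-size testing, Ferreira Pinto and Harms (Ferreira Pinto and Harms 2025) come within a factor $\log(1/\epsilon)$ of the lower bound $N/(\epsilon\log N)$. Our testing problem is different, and our bounds have no such gap. Exponents approaching one as the accuracy increases also occur in (Kong and Valiant 2018).

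Goel et al. (Goel et al. 2025) certify the optimality of halfspaces under bounded noise. The closest statistical work is that of Hanashiro, Shetty and Jaillet (Hanashiro et al. 2026), on learning from several distributions. They use moment matching to prove a polynomial lower bound for a testing problem with bounded noise, and they remark that higher moments could improve its exponent. For our problem we find the exact exponents and thresholds, with matching algorithms.

## 2 MATHEMATICAL PRELIMINARIES

Write $(B)_j=B(B-1)\cdots(B-j+1)$, and write $w^+$ and $w^-$ for the positive and negative parts of $w$. Distance between distributions means total variation distance. Asymptotic notation refers to $n\to\infty$, with constants that may depend on $\epsilon,\delta,\eta$.

Let $\mathcal L_K$ be the predicate that outputs $1$ on exactly those instances that halt within $K$ steps. It is total and has no false positives. Let $e_K$ be its error on the genuine source under discussion.

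### 2.1 IDENTITIES AND INEQUALITIES

**Fact 1** Draw a Poisson number of examples with mean $S$. The numbers $A_x$ and $B_x$ of times that $x$ appears with labels $0$ and $1$ are all independent Poisson variables. Their means are $a_x=SD(x)(1-\theta(x))$ and $b_x=SD(x)\theta(x)$. Conversely, listing such counts in random order gives a Poisson number of independent examples. We call $s_x=a_x+b_x=SD(x)$ the *rate* of $x$.

**Fact 2** For independent Poisson variables $A,B$ with means $a,b$,

$$\mathbb E(B)_j=b^j,\qquad \operatorname{Var}(B)_j=\sum_{r=1}^j r!\binom jr^2b^{2j-r},\qquad \mathbb Ee^{tB}=e^{b(e^t-1)}.$$

If $b\le a$, then $\Pr(B\ge A)\le\exp(-(\sqrt a-\sqrt b)^2)$.

**Fact 3 (Kolmogorov)** For independent random variables of total variance $V$, the probability that some partial sum differs from its mean by at least $\Delta$ is at most $V/\Delta^2$.

**Fact 4 (Lagrange)** Let $t_0,\dots,t_L$ be distinct, let $y$ lie outside their convex hull, and put $w_i=\prod_{j\ne i}(y-t_j)/(t_i-t_j)$. Then $\sum_iw_iQ(t_i)=Q(y)$ for every polynomial $Q$ of degree at most $L$. In particular $\sum_i w_i=1$. The weights alternate in sign, and the weight of the node nearest $y$ is positive.

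**Fact 5** If two distributions have $\chi^2$-divergence $\chi^2$, their $N$-fold products are at distance at most $\frac12(e^{N\chi^2}-1)^{1/2}$.

**Fact 6 (compare (Wu and Yang 2019))** If two distributions on $[0,L/11]$ share their first $L$ moments, the corresponding mixtures of Poisson distributions are at distance at most $2^{-L}$.

To see Fact 6, expand $e^{-a}a^t/t!$ in powers of $a$. Terms of degree at most $L$ cancel. The rest contribute at most $\sum_{j>L}(2L/11)^j/j!\le\sum_{j>L}(2e/11)^j\le 2^{-L}$.

### 2.2 LEMMAS

The first lemma says that a learner for the single target $H$ must guard against every labelling of a suitable set.

**Lemma 1** For every correct learner $\mathcal A$ there is a machine $\mathcal M$ such that, for every $n$, the set $X_n=\{\langle\mathcal M,\mathcal I\rangle:\mathcal I\in\{0,1\}^n\}$ has the following properties.

(a) No instance in $X_n$ halts.

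(b) On every source on $X_n$, genuine or not, the probability that $\mathcal A$ outputs a predicate defined on all of $X_n$ with error greater than $\epsilon$ is at most $\delta$.

In the known-distribution setting, (b) refers to sources with $D$ uniform on $X_n$.

**Proof:** By the recursion theorem, $\mathcal M$ may use its own description. On an input $\mathcal I$ of length $n$, it runs through all pairs consisting of a time $t$ and a source $(D,f,\theta)$ on $X_n$ with rational entries. The order depends only on $n$. In the known-distribution setting it considers only uniform $D$.

For each pair it computes the probability of the following event: within $t$ steps $\mathcal A$ outputs a program, this program returns a value within $t$ steps on every instance in $X_n$, and these values have error greater than $\epsilon$ against $f$. This is a finite calculation. At the first pair for which the probability exceeds $\delta$, the machine halts if $f(\langle\mathcal M,\mathcal I\rangle)=1$ and loops otherwise.

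If such a pair were found, its source would be genuine, and $\mathcal A$ would fail on it with probability greater than $\delta$. So none is found, which proves (a).

Suppose that a source violates (b). Then the event above has probability greater than $\delta$ for some finite $t$. For fixed $t$ and $f$, that probability is a finite sum of nonnegative continuous functions of $(D,\theta)$, each multiplied by the indicator of a strict inequality $D(h\ne f)>\epsilon$. It therefore exceeds $\delta$ on a nearby rational source too, and the search would have succeeded. □

For the next lemma, a *prior* is a random choice of a source on $X_n$ and of a mean $S$ as in Fact 1. In the known-distribution setting $D$ must be uniform.

**Lemma 2** Let $\mathcal A$ be correct. Suppose that, for infinitely many $n$, it needs at most $m(n)$ examples on every genuine source on $X_n$ (with $D$ uniform, in the known-distribution setting). Suppose also that for these $n$ there are priors $\Pi_0,\Pi_1$, with $f\equiv0$ under $\Pi_0$, such that:

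(i) under both priors, the total count is at least $m(n)$ with probability $1-o(1)$;

(ii) the two distributions of the counts $(A_x,B_x)_{x\in X_n}$ are at distance at most $\tau+o(1)$;

(iii) under $\Pi_1$, every randomized rule that maps the counts to a predicate on $X_n$ has error greater than $\epsilon$ with probability $1-o(1)$.

Then $\tau\ge1-2\delta$.

**Proof:** List the examples in random order and, if there are at least $m(n)$, offer the first $m(n)$ to $\mathcal A$. By Lemma 1(a), the sources drawn from $\Pi_0$ are genuine. So under $\Pi_0$ the learner outputs a total predicate with probability at least $1-\delta-o(1)$. By (ii) and (iii), under $\Pi_1$ it outputs a total predicate of error greater than $\epsilon$ with probability at least $1-\delta-\tau-o(1)$. By Lemma 1(b), this probability is at most $\delta$. □

The last lemma turns a test into a learner.

**Lemma 3** On a genuine source, let each instance $x$ in the support have a random score $g_x$, equal to zero if $x$ is not sampled. Let the scores be independent, with total variance $V$. Let $Z_K$ be the total score of the instances that do not halt within $K$ steps, and let $Z_\infty$ be the total score of those that never halt. Suppose that

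$$\mathbb EZ_\infty\le0,\qquad\text{and}\qquad \mathbb EZ_K>2\Delta\ \text{ whenever } e_K>\epsilon .$$

Then, with probability at least $1-V/\Delta^2$, there is a least $K$ with $Z_K\le\Delta$, and this $K$ has $e_K\le\epsilon$.

**Proof:** List the non-halting instances first, and then the halting instances in order of decreasing run-time. Every $Z_K$ is a partial sum of the scores in this order. By Fact 3, with the stated probability all of them are within less than $\Delta$ of their means.

Once every sampled instance that halts has done so, $Z_K=Z_\infty<\Delta$. Hence the least $K$ exists. It satisfies $\mathbb EZ_K<2\Delta$, and so $e_K\le\epsilon$. □

On this event the learner never simulates beyond the longest run-time of a halting instance in its sample.

## 3 LEARNING WITH A KNOWN DISTRIBUTION

Let $k\ge1$ be the least integer with $\epsilon_k<\epsilon$, and put

$$P(\theta)=T_k(2\theta/\eta-1)-1=\sum_{j=0}^kp_j\theta^j .$$

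The polynomial $T_k$ maps $[-1,1]$ into itself and increases on $[1,\infty)$. Hence

$$-2\le P\le0\ \text{ on }[0,\eta],\qquad P\ge 2/\epsilon_k-2\ \text{ on }[1-\eta,1].\tag{1}$$

### 3.1 THE LEARNING ALGORITHM

Let $C$ be a sufficiently large constant, and let $\mathcal A_1$ be the following algorithm.

1. Input $n$ and $D$.
2. $\nu\leftarrow(\epsilon-\epsilon_k)/2$; $\ \Delta\leftarrow\nu/\epsilon_k$; $\ m\leftarrow\lceil CN^{1-1/k}\rceil$.
3. Draw a Poisson number of examples with mean $m$, and form the counts $A_x,B_x$.
4. If $k\ge2$ and $D(x)<\nu/N$, discard $x$ by setting $g_x\leftarrow0$. Otherwise set
$$g_x\leftarrow \frac{p_0(A_x+B_x)}{m}+\sum_{j=1}^k\frac{p_j\,(B_x)_j}{m^jD(x)^{j-1}} .$$
5. For $K=1,2,\dots$, compute $Z_K$ by simulating the sampled instances, until $Z_K\le\Delta$.
6. Output $\mathcal L_K$.

### 3.2 PROOF THAT $\mathcal A_1$ IS OPTIMAL

**Theorem 1** With $k$ as above:

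1.A $\mathcal A_1$ is correct, and needs $O(N^{1-1/k})$ examples on every genuine source.

1.B If $k=1$, that is, if $\epsilon>\eta/(1-\eta)$, then 1.A holds without knowledge of $D$ or $n$.

1.C If $k\ge2$, there is a constant $c=c(\epsilon,\delta,\eta)>0$ with the following property. For every correct learner and all large $n$, the learner needs more than $cN^{1-1/k}$ examples on some genuine source with $D$ uniform on the set $X_n$ of Lemma 1.

**Proof:**

**1.A** By Fact 2, a retained instance has $\mathbb Eg_x=D(x)P(\theta(x))$. So $\mathbb EZ_\infty\le0$ by (1).

The discarded instances have total mass at most $\nu$. Thus the retained halting instances that run for more than $K$ steps have mass $e'\ge e_K-\nu$. The non-halting instances have mass at most $1-e'$. If $e_K>\epsilon$, then (1) gives

$$\mathbb EZ_K\ge e'(2/\epsilon_k-2)-2(1-e')=2e'/\epsilon_k-2>2\nu/\epsilon_k=2\Delta .$$

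By Fact 2, a retained instance of rate $s=mD(x)>0$ has $\operatorname{Var}g_x=O\big(D(x)^2(s^{-1}+s^{-k})\big)$. Summing over $x$ gives

$$V=O\big(m^{-1}+(N/\nu)^{k-1}m^{-k}\big),$$

where the implied constant does not depend on $C$. More than $2m$ examples are drawn with probability at most $1/m$. For large $C$ we have $V/\Delta^2+1/m\le\delta$, and Lemma 3 applies. □ (1.A)

**1.B** For $k=1$, no step uses $D$ or $n$. □ (1.B)

**1.C** We construct two priors and then check the conditions of Lemma 2.

**1.C.i** *Extremal pairs.* For each $i\ge0$ there are distributions $\mu_0^i,\mu_1^i$ of $\theta$ with these properties:

- they share their first $i$ moments;
- $\mu_0^i$ is supported in $[0,\eta]$ and has an atom at $\eta$;
- $\mu_1^i$ has mass $\epsilon_i$ at $1-\eta$, and its remaining mass lies in $[0,\eta]$.

For $i=0$, take point masses at $\eta$ and $1-\eta$. For $i\ge1$, apply Fact 4 to the nodes $\theta_r=\frac\eta2(1+\cos(r\pi/i))$, $0\le r\le i$, with $y=1-\eta$. The polynomial $T_i(2\theta/\eta-1)$ equals $(-1)^r$ at $\theta_r$, which is the sign of $w_r$. Hence $\sum_r|w_r|=T_i(2/\eta-3)$, and so $\sum_rw_r^+=1/\epsilon_i$.

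Let $\mu_0^i$ give mass $\epsilon_iw_r^+$ to $\theta_r$. Let $\mu_1^i$ give mass $\epsilon_iw_r^-$ to $\theta_r$ and mass $\epsilon_i$ to $1-\eta$. The moments agree by Fact 4, and $\theta_0=\eta$ has positive weight.

**1.C.ii** *The priors.* Put $j=k-1$, so that $\epsilon\le\epsilon_j<\epsilon_{j-1}$. Give every instance the rate $\lambda=2cN^{-1/k}$. Put $\xi=\sqrt\lambda$ and $p=\epsilon/\epsilon_j$. Under $\Pi_0$ and $\Pi_1$ respectively, draw the values $\theta(x)$ independently from

$$\pi_0=(1-\xi)\mu_0^j+\xi\mu_0^{j-1},\qquad \pi_1=(1-\xi)\big(p\mu_1^j+(1-p)\mu_0^j\big)+\xi\mu_1^{j-1}.$$

Set $f(x)=1$ exactly when $\theta(x)=1-\eta$. Under $\Pi_1$ this has probability $\alpha=\epsilon+\xi(\epsilon_{j-1}-\epsilon)$, which is below $1/2$ for large $n$. The small admixture of level $j-1$ serves to cover the endpoint $\epsilon=\epsilon_j$.

The total count is Poisson with mean $2cN^{1-1/k}$. So (i) holds with $m(n)=\lfloor cN^{1-1/k}\rfloor$.

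**1.C.iii** *The priors are close.* Let $q_0^t,q_1^t$ be the distributions of $t$ successive labels of one instance. The probability of each string of $t$ labels is the average of a polynomial in $\theta$ of degree $t$. Therefore $q_0^t=q_1^t$ for $t<j$, and $\|q_0^j-q_1^j\|_1\le2\xi$.

The atom at $\eta$ gives every string a $q_0^t$-probability of at least $c_0\eta^t$, for a constant $c_0>0$. The $\chi^2$-divergence for the observations at one instance is thus at most

$$\frac4{c_0}\left(\xi^2\frac{(\lambda/\eta)^j}{j!}+\sum_{t>j}\frac{(\lambda/\eta)^t}{t!}\right)\le C_1\lambda^k=\frac{C_1(2c)^k}N ,$$

where $C_1$ does not depend on $c$. By Fact 5, for small enough $c$, condition (ii) holds with some $\tau<1-2\delta$.

**1.C.iv** *Prediction fails.* With probability $1-o(1)$, at most $2\lambda N$ instances are sampled. Given the counts, the unsampled instances have independent values $f(x)$, each equal to $1$ with probability $\alpha<1/2$. Any predicate chosen from the counts is wrong on each of them with probability at least $\alpha$.

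By Chebyshev's inequality, its error is at least $\alpha-2\lambda-N^{-1/3}$ with probability $1-o(1)$. Since $k\ge2$, we have $\lambda+N^{-1/3}=o(\xi)$, while $\alpha-\epsilon=\Theta(\xi)$. This proves (iii).

If 1.C failed for infinitely many $n$, Lemma 2 would give $\tau\ge1-2\delta$, a contradiction. □ (1.C) □ (1)

A learner may ignore its table of $D$, so 1.C also applies when the distribution is unknown. Parts 1.B and 1.C therefore give the threshold $\epsilon>\eta/(1-\eta)$ in both settings.

## 4 LEARNING WITH AN UNKNOWN DISTRIBUTION

Algorithm $\mathcal A_1$ divides by powers of $D(x)$, which is no longer available. We need a score whose mean is small and nonpositive on every non-halting instance, whatever its rate, and at least proportional to the rate on every halting instance. We build it from the function

$$\Phi(y)=\sum_{j\ge0}\frac{2y^j}{(2j+2)!}.$$

For $y>0$ it satisfies

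$$\Phi(y)\ge1,\qquad 0\le\Phi(-y)=\frac{2(1-\cos\sqrt y)}{y}\le\frac4y .\tag{2}$$

### 4.1 THE LEARNING ALGORITHM

Let $n_0$ be a sufficiently large constant, and let $\mathcal A_2$ be the following algorithm.

1. Input $n$, and replace it by $\max(n,n_0)$.
2. $L\leftarrow\lfloor n/20\rfloor$; $\ \Delta\leftarrow N/L$; $\ m\leftarrow\lceil7\eta N/(\beta\epsilon L)\rceil$; $\ \kappa\leftarrow(1-\eta)/\eta$.
3. Draw three independent batches of examples, each of Poisson size with mean $m$.
4. For each $x$, with counts $(A,B)$, $(A',B')$, $(A'',B'')$ in the three batches, do:

   A. $G\leftarrow\sum_{j\ge0}2L^jU_j/(2j+2)!$, where $U_j=\sum_{i=0}^j(-1)^i\binom ji(A)_i(B)_{j-i}$. The sum is finite, because $U_j=0$ for $j>A+B$.

   B. $J\leftarrow1$ if $B\ge A$, else $0$.

   C. $F\leftarrow1$ if $A'+B'\le L$, else $0$.

   D. $W\leftarrow FG+2(1-F)J$; $\ Y\leftarrow\kappa B''-A''$; $\ g_x\leftarrow YW$.

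5. For $K=1,2,\dots$, compute $Z_K$ by simulating the sampled instances, until $Z_K\le\Delta$.
6. Output $\mathcal L_K$.

Unsampled instances have $Y=0$, so step 4 need only be performed for sampled ones.

### 4.2 PROOF THAT $\mathcal A_2$ IS OPTIMAL

**Theorem 2** Let $\epsilon<\eta/(1-\eta)$, and put $\epsilon_*=\min(\frac12,\frac\eta{1-\eta})$ and $\gamma=1-\epsilon/\epsilon_*$. Then:

2.A $\mathcal A_2$ is correct. For all large $n$, on every genuine source it needs at most
$$600\,\frac{\eta}{1-2\eta}\cdot\frac{N}{\epsilon n}\quad\text{examples.}$$

2.B For every correct learner and all large $n$, on some genuine source on the set $X_n$ of Lemma 1, the learner needs more than
$$10^{-7}\gamma^2\,\frac{\eta}{1-2\eta}\cdot\frac{N}{\epsilon n}\quad\text{examples.}$$

**Proof:**

**2.A** Fix an instance of positive rate $s=a+b=mD(x)$. The pair $(G,J)$, the indicator $F$ and the variable $Y$ come from different batches, so they are independent.

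**2.A.i** *Preliminary estimates.* By Fact 2, $\mathbb EU_j=(b-a)^j$. By Vandermonde's identity, $|U_j|\le(A+B)_j$. Hence $\mathbb EG=\Phi(L(b-a))$, and

$$G^2\le\cosh^2\sqrt{L(A+B)}\le e^{2\sqrt{L(A+B)}}\le e^{4L+(A+B)/4}.$$

Fact 2 gives $\mathbb Ee^{(A+B)/4}\le e^{0.29s}$ and $\Pr(F=1)\le e^L\,\mathbb Ee^{-(A'+B')}\le e^{L-0.63s}$. Therefore

$$\mathbb E[FG^2]\le e^{5L-s/3},\qquad \Pr(F=1)\le e^{5L-s/3}.\tag{3}$$

Markov's inequality for $(A'+B')_2$ gives the first bound below. The second follows from Fact 2, because $|a-b|\ge\beta s$ and $(\sqrt a+\sqrt b)^2\le2s$:

$$\Pr(F=0)\le s^2/L^2,\qquad \Pr(J\ne H(x))\le e^{-\beta^2s/2}.\tag{4}$$

**2.A.ii** *Means.* Put $\ell=\mathbb EY=\kappa b-a=s(\theta(x)/\eta-1)$, so that $\mathbb Eg_x=\ell\,\mathbb EW$.

Suppose that $x$ halts. Then $\ell\ge\beta s/\eta$ and $b\ge a$. So $\mathbb EG\ge1$ by (2), and $\Pr(J=1)\ge1/2$. Thus $\mathbb EW\ge1$, and $\mathbb Eg_x\ge\beta s/\eta$.

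Suppose that $x$ does not halt. Then $0\le-\ell\le a-b\le s$, since $\kappa\ge1$. By (2) and (4),

$$0\le\mathbb EW\le\frac4{L(a-b)}+\frac{2s^2}{L^2}e^{-\beta^2s/2}.$$

The function $s^3e^{-\beta^2s/2}$ is bounded. Hence $-5/L\le\mathbb Eg_x\le0$ for large $n$, uniformly in $s$.

It follows that $\mathbb EZ_\infty\le0$. Moreover, if $e_K>\epsilon$, then

$$\mathbb EZ_K>\beta m\epsilon/\eta-5N/L\ge2\Delta .$$

**2.A.iii** *Variances.* We have $\operatorname{Var}g_x=(\operatorname{Var}Y)\,\mathbb EW^2+\ell^2\operatorname{Var}W$, with $\operatorname{Var}Y\le\kappa^2s$ and $\ell^2\le\kappa^2s^2$. By (3) and (4),

$$\mathbb EW^2\le e^{5L-s/3}+4,\qquad \operatorname{Var}W\le\mathbb E(W-2H(x))^2\le10e^{5L-s/3}+4e^{-\beta^2s/2}.$$

So $\operatorname{Var}g_x=O(s+e^{5L})$, uniformly in $s$. Since $e^{5L}\le\sqrt N$, the total variance is $V=O(m+N^{3/2})=o(\Delta^2)$.

By Lemma 3, the algorithm succeeds with probability $1-o(1)$. Also with probability $1-o(1)$, it draws at most $4m=(560+o(1))\eta N/(\beta\epsilon n)$ examples. Choosing $n_0$ large completes the proof. □ (2.A)

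**2.B** We again use Lemma 2. This time the priors choose the rates at random as well.

**2.B.i** *Interpolation weights.* Put

$$L=2n,\qquad h=\frac1{20L},\qquad u=\frac\gamma{100},\qquad d=u^2h .$$

Apply Fact 4 with $y=-d$ and the nodes

$$t_0=0,\qquad t_{q+1}=h(u+q^2)\quad(0\le q<L).$$

The weight $w_i$ has sign $(-1)^i$. Writing $v=u+u^2$, we have

$$t_{q+1}|w_{q+1}|=d\prod_{\substack{0\le r<L\\ r\ne q}}\frac{v+r^2}{|r^2-q^2|}.$$

For $q=0$ the product is at most $\prod_{r\ge1}(1+v/r^2)\le e^{2v}$. For $q\ge1$ its numerator is at most $ve^{2v}(L-1)!^2/q^2$. Its denominator is

$$\tfrac12(L-1-q)!\,(L-1+q)!\ge\tfrac12(L-1)!^2 .$$

So $t_{q+1}|w_{q+1}|\le2dve^{2v}/q^2$ for $q\ge1$. Since $u\le1/100$, and $t_i\ge h$ for $i\ge2$, we obtain

$$\sum_{i\ge2}t_i|w_i|\le4ud,\qquad \sum_{i\ge1}|w_i|\le ue^{2v}+4u^3\le2u.\tag{5}$$

In particular, $\omega=\sum_iw_i^+=1+\sum_iw_i^-$ lies in $[1,1+2u]$.

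**2.B.ii** *Types.* A *type* specifies the two Poisson means $a,b$ of an instance and its label $f$. All the types in this step share the value $b=\eta(1-\eta)d/\beta$. Put $a_0=(1-\eta)^2d/\beta$ and $s_0=a_0+b=(1-\eta)d/\beta$. Note that $s_0\ge d$.

- Type $i$, for $0\le i\le L$, has $a=a_0+t_i$ and $f=0$. Its rate is $s_0+t_i$, and $\theta=b/(s_0+t_i)\le\eta$.
- Type $*$ has $a=a_0-d=\eta^2d/\beta$ and $f=1$. Its rate is $\epsilon_1s_0$, and $\theta=1-\eta$.

Let $\mu_0$ give type $i$ probability $w_i^+/\omega$. Let $\mu_1$ give type $i$ probability $w_i^-/\omega$, and type $*$ probability $1/\omega$. By Fact 4, the first $L$ moments of $a$ agree under $\mu_0$ and $\mu_1$.

In particular the two have the same mean rate $\sigma$. Since $t_0=0$ and $w_1<0$, computing $\sigma$ under $\mu_0$ and using (5) gives

$$s_0\le\sigma\le s_0+4ud\le(1+4u)s_0 .$$

The share of this mean rate that type $*$ carries under $\mu_1$ is

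$$\alpha_1=\frac{\epsilon_1s_0}{\omega\sigma}\ge(1-6u)\epsilon_1 .$$

Put $\alpha=(1-\gamma/2)\epsilon_*$. Then $\epsilon<\alpha\le\alpha_1$ and $1-2\alpha\ge\gamma/2$. Define

$$\mu=(\alpha/\alpha_1)\mu_1+(1-\alpha/\alpha_1)\mu_0 .$$

Under $\mu$, the first $L$ moments of $a$ are those under $\mu_0$, and type $*$ carries mean rate exactly $\alpha\sigma$.

By (5), the types $i\ge2$ carry mean rate at most $\sum_{i\ge2}(s_0+t_i)|w_i|\le6u\sigma$ under $\mu$. So types $0$ and $1$ together carry at least $(1-\alpha-6u)\sigma\ge\alpha\sigma$. Types $*$, $0$ and $1$ all have rate $O(1/n)$. Consequently, under $\mu$,

$$\mathbb E[sfe^{-s}]\ge(1-o(1))\alpha\sigma,\qquad \mathbb E[s(1-f)e^{-s}]\ge(1-o(1))\alpha\sigma .\tag{6}$$

**2.B.iii** *The priors.* Put $\epsilon'=\min(\alpha,2\epsilon)>\epsilon$ and $\bar S=(N-1)\sigma\alpha/\epsilon'$. Reserve one instance of $X_n$, and give it $f=0$, $b=0$ and $a=\bar S-(N-1)\sigma\ge0$.

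Give the other $N-1$ instances independent types, drawn from $\mu_0$ under $\Pi_0$ and from $\mu$ under $\Pi_1$. Let $S$ be the total rate, and let $D(x)=s_x/S$.

Under both priors $\mathbb ES=\bar S=\Theta(N/n)$. The random rates are at most $L$, so $\operatorname{Var}S\le NL^2$. Thus $S/\bar S\to1$ in probability, and (i) holds for any $m(n)\le\bar S/2$.

Now $\sigma\ge d/(2\beta)$, $\alpha\ge\eta/2$, $\epsilon'\le2\epsilon$, and $d=\gamma^2/(4\cdot10^5n)$. Hence, for large $n$,

$$\frac{\bar S}2\ge\frac{(N-1)\eta d}{16\beta\epsilon}\ge10^{-7}\gamma^2\frac{\eta N}{\beta\epsilon n}.$$

**2.B.iv** *The priors are close.* The counts at the reserved instance have the same distribution under both priors. At each other instance, $B_x$ has the same distribution under both and is independent of $A_x$.

For large $n$, every type has $a\le a_0+L/20\le L/11$. By Fact 6, the two distributions of $A_x$ are at distance at most $2^{-L}=N^{-2}$. Summing over the instances proves (ii) with $\tau=0$.

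**2.B.v** *Prediction fails.* Work under $\Pi_1$. Since $\sigma\to0$, with probability $1-o(1)$ there are $(1-o(1))N$ unsampled instances other than the reserved one. Given the counts, their types are independent, with distribution proportional to $e^{-s}\mu$. The normalizing constant is at most $1$.

Fix any predicate chosen from the counts. Whichever value it assigns to such an instance, (6) shows that the instance contributes at least $(1-o(1))\alpha\sigma$, in conditional expectation, to the total rate of misclassified instances. The sum of these contributions has conditional variance at most $NL^2=o(\bar S^2)$.

So, with probability $1-o(1)$, the misclassified rate is at least

$$(1-o(1))N\alpha\sigma=(1-o(1))\epsilon'\bar S .$$

Dividing by $S$ shows that the error is at least $\epsilon'-o(1)>\epsilon$. This proves (iii).

If 2.B failed for infinitely many $n$, Lemma 2 would give $0\ge1-2\delta$, a contradiction. □ (2.B) □ (2)

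Both algorithms use only the fact that the halting instances can be enumerated, so the upper bounds hold for every recursively enumerable set. The lower bounds on the number of examples pass to every set to which the Halting Problem is one-one reducible, by mapping the examples through the reduction.

## 5 IMPORTANT LIMITATIONS

Lathrop's learner terminates with probability one. Ours may run forever, as part of the permitted failure probability $\delta$. Under noise this concession cannot be avoided, as a variant of the computable no-free-lunch argument (Agarwal et al. 2020; Sterkenburg 2022) shows.

**Proposition** Suppose that a learner, in either setting, outputs a total predicate with probability one on every genuine source. Put $q=\lfloor(1-2\epsilon)N/2\rfloor$. For all large $n$ there is a genuine source on which, with probability greater than $\delta$, the learner draws more than $q$ examples or has error greater than $\epsilon$.

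**Proof:** Build $\mathcal M$ as in Lemma 1, using only sources with $D$ uniform and noise rate exactly $\eta$ at every instance. Let it search for a labelling $f$ and a time by which one of the two stated events is witnessed with probability greater than $\delta$. If the search succeeds, that source is genuine.

Every sequence of $q$ labelled examples from $X_n$ has positive probability under the genuine source of this form. So on each such sequence the learner almost surely either asks for another example or outputs a total predicate.

For uniformly random $f$, any predicate chosen from $q$ examples has error at least $(1+2\epsilon)/4-o(1)>\epsilon$ with probability $1-o(1)$. For large $n$, some $f$ therefore makes the search succeed. □

A second limitation is that the hard distributions depend on the learner. This too is unavoidable, because any single distribution is served by a fixed cutoff. Our lower bounds also use noise rates that vary between instances, and they do not determine the cost of noise at one constant rate.

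Third, we draw examples from one mixed distribution, whereas Lathrop has separate oracles for positive and negative examples. We also give the learner a bound on the support size when $\epsilon\le\eta/(1-\eta)$.

Finally, our bounds are asymptotic in $N$ for fixed $\epsilon,\delta,\eta$. We have not optimized the factor $\gamma^2$ in 2.B. At the single value $\epsilon=\eta/(1-\eta)$, with the distribution unknown, we know only that the answer lies between $\Omega(\sqrt N)$, by 1.C, and $O(N/\log N)$, by the proof of 2.A, which does not use the restriction on $\epsilon$.
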